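# On the Decomposition of Convex Programs and Their Conjugate Duals into Independent Planar Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with $n$ variables, $k$ inequality constraints, a Slater point and a finite optimum value, the Lagrange, Fenchel and Fenchel-Lagrange duals have the same value. We compare the tasks of finding their exact solutions from data that can be read to any accuracy, in the sense of Weihrauch reducibility.

Minimizing a convex function of $d\ge2$ variables over a cube is shown to reduce to $d-1$ independent problems of the same kind in two variables. Fewer do not suffice, even if finitely many independent one-variable problems are added.

For $2\le k<n$ the three duals require exactly $k-1$, $n-1$ and $n+k-1$ planar problems. In this range the Fenchel-Lagrange dual cannot be solved by one Lagrange dual and one Fenchel dual of the same size, posed independently. No bounds on running time are claimed.

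## 1 The constrained optimization problem and the solutions of its duals

Let $X\subseteq\mathbb R^n$ be convex with nonempty interior, and let $f,g_1,\dots,g_k:\mathbb R^n\to\mathbb R$ be convex, $n,k\ge1$. We study

$$(P)\qquad v=\inf_{x\in G}f(x),\qquad G=\{x\in X: g(x)\le0\}.$$

Throughout, $v$ is finite and some $x'\in X$ satisfies $g_i(x')<0$ for all $i$. Put $f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\}$. Wanka and Boţ [14] compare the Lagrange, Fenchel and Fenchel-Lagrange duals

$$(P_1^*)\quad \sup_{q\ge0}\ \inf_{x\in X}\{f(x)+q^Tg(x)\},$$

$$(P_2^*)\quad \sup_{p}\ \{-f_X^*(p)+\inf_{x\in G}p^Tx\},$$

$$(P_3^*)\quad \sup_{p,\ q\ge0}\ \{-f_X^*(p)+\inf_{x\in X}[p^Tx+q^Tg(x)]\}.$$

Under our assumptions each of them attains the value $v$ (cf. [14, Theorem 3]). Their solution sets are therefore the nonempty closed convex sets

$$\begin{aligned}
S_1&=\{q\ge0: f(x)+q^Tg(x)\ge v\ \ \forall x\in X\},\\
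S_2&=\{p: f(x)+p^T(y-x)\ge v\ \ \forall x\in X,\ y\in G\},\\
S_3&=\{(p,q): q\ge0,\ f(x)+p^T(y-x)+q^Tg(y)\ge v\ \ \forall x,y\in X\}.
\end{aligned}\tag{1}$$

Clearly $S_3\subseteq S_2\times S_1$. The conditions for equality of the values have since been weakened considerably (cf. [2], [3]), and the Fenchel and Lagrange duality theorems can be derived from one another (cf. [11]). We ask how far the duals can replace one another when a solution is wanted.

**Example 1:** Let $X=\mathbb R$, $g(x)=-x$ and $f(x)=\max\{x,2x\}$. Then $S_1=S_2=[1,2]$, whereas $S_3$ is only the diagonal of $[1,2]^2$. For $\varepsilon>0$, the objectives $\max\{x,2x-\varepsilon\}$ and $\max\{x-\varepsilon,2x\}$ give $S_1=\{1\}$ and $S_1=\{2\}$, always with $v=0$. Thus finitely many approximate function values cannot locate a dual solution.

The appropriate question is therefore what can be computed with the help of an exact solver for another problem. We use the standard model for this (cf. [4]), and write $\|\cdot\|$ for the maximum norm.

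A *name* of a point $z$ is a sequence of rational points with $\|z_t-z\|<2^{-t}$. A finite convex function is named by its values at the rational points. Convexity then allows its evaluation everywhere. The set $X$ is named by a dense sequence of its points. We denote by $\mathsf D_i=\mathsf D_i(n,k)$ the task of finding a point of $S_i$ from names of $X,f,g$ and $v$.

A name of a nonempty compact convex set $C\subseteq[0,1]^d$ is a sequence of rational polytopes $[0,1]^d=C_0\supseteq C_1\supseteq\cdots$ with intersection $C$. *Convex choice* $\mathsf C_d$, $d\ge1$, is the task of finding a point of $C$. Any other rational box may replace the unit cube.

The task $\mathsf C_d$ is equivalent to minimizing a finite convex function over the cube. Indeed, $C$ is the set of minimizers of $\sum_t2^{-t}\operatorname{dist}(\cdot,C_t)$. Conversely, a set of minimizers can be named by discarding dyadic cubes that are recognized as non-optimal and taking convex hulls of what remains.

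For two tasks we write $\mathsf A\le\mathsf B$ if there are computable maps $\Phi,\Psi$ with the following property. For every name $a$ of an instance of $\mathsf A$, $\Phi(a)$ names an instance of $\mathsf B$. For every name $b$ of any solution of that instance, $\Psi(a,b)$ names a solution of the original one. Note that $\Psi$ may read the original data. We write $\le_c$ if $\Phi,\Psi$ are merely continuous, that is, each finite part of the output depends on a finite part of the input.

The product $\mathsf A\times\mathsf B$ asks for solutions of one instance of each task. Thus the problems in a product are *independent*: all are posed without using any of their answers. Reductions can be composed and multiplied.

**Theorem 1** *Put $N_1=k$, $N_2=n$ and $N_3=n+k$, and let $i\in\{1,2,3\}$.*

(a) *If $N_i\ge2$, then $\mathsf D_i\le\mathsf C_2^{\,N_i-1}$.*

(b) *Let $k<n$. If $\mathsf D_i\le_c\mathsf C_{d_1}\times\dots\times\mathsf C_{d_m}$, then $\sum_{j=1}^m(d_j-1)\ge N_i-1$.*

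The closest earlier results concern convex choice. Le Roux and Pauly [10] proved $\mathsf C_{d+1}\not\le\mathsf C_d$. Kihara and Pauly [9] proved $\mathsf C_2\not\le\mathsf C_1\times\mathsf C_1$. Theorem 3 below contains both statements. The ideas of coding paths by convex sets and of forcing a drop in dimension also go back to these papers. Fixed points of nonexpansive maps and the Hahn-Banach theorem were classified in [12] and [6], and the polynomial-time approximation of conjugates is treated in [5].

To our knowledge, the decomposition behind part (a) is new. It resembles the superposition theorems of Arnold [1] and Kolmogorov [8]. Those concern continuous functions and, in view of Example 1, do not apply here.

We first relate the duals to convex choice. For continuous maps $\Theta_1,\Theta_2$ on a cube, let $\mathsf E(\Theta_1,\Theta_2)$ be the task of finding, from a name of a compact convex subset $C\neq\emptyset$, a point of $\Theta_1(C)$ and a point of $\Theta_2(C)$. For $k<n$ we shall use the following maps from $[1,2]^{n+k}$ to $\mathbb R^n$:

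$$\Theta_1(p,q)=p,\qquad \Theta_2(p,q)=\frac{p-(q,0)}{q_1+\dots+q_k}.\tag{2}$$

**Proposition 1** *The following reductions hold.*

(i) *$\mathsf D_i\le\mathsf C_{N_i}$ for $i=1,2,3$.*

(ii) *$\mathsf C_n\le\mathsf D_2$ and, if $k\le n$, $\mathsf C_k\le\mathsf D_1$.*

(iii) *If $k<n$, then $\mathsf E(\Theta_1,\Theta_2)\le\mathsf D_3$ for the maps (2).*

*Parts* (ii) *and* (iii) *use only programs with $X=[-1,1]^n$ and $v=0$.*

**Proof:** (i) Search for a rational point $x'$ and a rational $\varepsilon>0$ such that all $g_i(x')<0$ and $x'+[-\varepsilon,\varepsilon]^n$ lies in the interior of the convex hull of finitely many listed points of $X$. These are open conditions that can be met, so the search ends. By (1), all $q\in S_1$ and $p\in S_2$ satisfy

$$0\le q_i\le\frac{f(x')-v}{-g_i(x')},\qquad \pm\varepsilon p_j\le f(x'\pm\varepsilon e_j)-v.$$

This gives rational boxes containing $S_1,S_2,S_3$.

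In (1) it suffices to use listed points $x,y$. For $S_2$ we use those $y$ for which all $g_i(y)<0$ can be confirmed; they are dense in $G$. On a box, each resulting linear inequality is the intersection of a computable sequence of rational relaxations. Adding these one at a time names $S_i$.

(ii) For decreasing rational polytopes $A_t$ with intersection $A\ne\emptyset$, define

$$\varphi_A(x)=\sup_t\Big\{\max_{a\in A_t}a^Tx-2^{-t}\Big\}.$$

Later terms exceed the $t$-th term by at most $2^{-t}$, so this finite convex function can be computed. We claim

$$\varphi_A(0)=0,\qquad\partial\varphi_A(0)=A.\tag{3}$$

The first equality and $A\subseteq\partial\varphi_A(0)$ are immediate. If $p\notin A$, choose $t$ and $u$ with $p^Tu>\max_{a\in A_t}a^Tu$. The terms with index below $t$ are negative at $0$. Hence $\varphi_A(\varepsilon u)<\varepsilon p^Tu$ for small $\varepsilon>0$, which proves (3).

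Now let $X=[-1,1]^n$ and $f(0)=g_i(0)=0$. By the subdifferential sum rule (cf. [13, Theorem 23.8]), the conditions defining $S_3$, with $0$ in place of $v$, are equivalent to

$$q\ge0,\qquad p\in\partial f(0),\qquad -p\in\sum_iq_i\,\partial g_i(0).\tag{4}$$

If (4) has a solution, then $v=0$, (4) describes $S_3$, and $S_2\subseteq\partial f(0)$.

For $C\subseteq[1,2]^n$ take $f=\varphi_C$ and $g_i(x)=\max\{-b^Tx:b\in[1,2]^n\}$ for all $i$. Then $(p,e_1)$ solves (4) for $p\in C$, and $S_2\subseteq C$. For $C\subseteq[1,2]^k$ take $f=\varphi_{C\times\{0\}}$ and $g_i(x)=-x_i$. Then $S_1=C$. In both cases $(1,\dots,1)$ is a Slater point.

(iii) The maps (2) send rational polytopes to rational polytopes. So we can compute decreasing polytopes with intersections $A=\Theta_1(C)$ and $A'=\Theta_2(C)$. Put

$$f=\varphi_A,\qquad g_i(x)=-x_i+\varphi_{A'}(-x).$$

Since $k<n$, we have $g_i(e_n)\le-1/(2k)$. Condition (4) becomes

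$$q\ge0,\qquad p\in A,\qquad p\in(q,0)+(q_1+\dots+q_k)A'.$$

Every point of $C$ satisfies it. Any solution has $q\ne0$, because $p\ne0$, and yields the points $p\in A$ and $\Theta_2(p,q)\in A'$. ■

## 2 The decomposition into planar problems

**Theorem 2** *For $d\ge2$ we have $\mathsf C_d\le\mathsf C_2\times\mathsf C_{d-1}$. Consequently $\mathsf C_d\le\mathsf C_2^{\,d-1}$.*

If $C$ has interior points, it contains a point of some grid. If it has none, a suitable projection to $\mathbb R^{d-1}$ is injective on it. A finite part of a name need not tell us which case holds. The following proposition lets one planar problem handle this uncertainty.

Let $\mathcal T$ be a tree of finite words in which the finite list of children of each word can be computed. A *path* is a finite or infinite word whose finite prefixes belong to $\mathcal T$. Enumerations below may pause forever without notice.

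**Proposition 2** *Suppose we are given an enumeration of the finite prefixes of a path $\rho$, and an enumeration of forbidden words, none of which is a prefix of $\rho$. Then we can compute a name of a nonempty compact convex set $B\subseteq[0,1]^2$ with the following property. From any $b\in B$ we can compute, letter by letter, a path $\omega$ that extends or equals $\rho$, has no forbidden prefix, and whose end is announced if it is finite.*

**Proof:** Assign to each nonempty word $\sigma$ an open rational interval $I_\sigma$ and a nondegenerate closed rational interval $J_\sigma\subset I_\sigma$. Start from $J_\emptyset=[0,1]$, and choose the intervals $I_\tau$ of the children of $\sigma$ pairwise disjoint inside $J_\sigma$.

Let $D=\{(s,y)\in[0,1]^2:y\ge s^2\}$. For an interval $I$ with endpoints $\alpha<\beta$ put $\lambda_I(s,y)=y-(\alpha+\beta)s+\alpha\beta$. On $D$ we have $\lambda_I(s,y)\ge(s-\alpha)(s-\beta)$, with equality if $y=s^2$. Define

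$$H_\sigma=\{b\in D:\lambda_{I_\sigma}(b)<0\},\qquad K_\sigma=\{b\in D:\lambda_{J_\sigma}(b)\le0\}.$$

Points of $H_\sigma$ have $s\in I_\sigma$, and points of $K_\sigma$ have $s\in J_\sigma$. In particular, the sets $H_\tau$ of siblings are disjoint. The difference $\lambda_{I_\sigma}-\lambda_{J_\sigma}$ is an affine function of $s$ that is negative at both ends of $J_\sigma$. Hence $K_\sigma\subseteq H_\sigma$.

Let $B$ consist of the points of $D$ that lie in $K_\sigma$ for every finite prefix $\sigma$ of $\rho$, and in no $H_\sigma$ with $\sigma$ forbidden. It is the intersection of the square with an enumerable family of closed rational half-planes.

To see that $B\ne\emptyset$, choose $s$ in all $J_\sigma$ with $\sigma$ a prefix of $\rho$. If $\rho$ is finite, let $s$ be an endpoint of $J_\rho$. Then $s\in I_\sigma$ only for prefixes of $\rho$, so $(s,s^2)\in B$.

Given $b\in B$, start at the empty word. At a word $\sigma$, try simultaneously to confirm "$b\in H_\tau$" for each child $\tau$, and "$b\notin K_\tau$ for all children $\tau$". These are strict inequalities, and at least one of the statements is true. Move to $\tau$ or announce the end, according to which is confirmed first.

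This procedure never enters a forbidden word. If a child $\tau$ is a prefix of $\rho$, then $b\in K_\tau$, so only the move to $\tau$ can be confirmed. ■

**Proof of Theorem 2:** Let $(C_t)$ name $C\subseteq[0,1]^d$.

*Step 1: stages.* Define the width of a polytope by

$$w(A)=\min_{\|\nu\|_1=1}\ \max_{x,x'\in A}\nu^T(x-x').$$

For a rational polytope, the width and a rational minimizer $\nu$ are found by finitely many linear programs. Put $A_0=C_0$ and $A_{t+1}=\frac12(A_t+C_{t+1})$. By induction $C_{t+1}\subseteq A_{t+1}\subseteq A_t$. The Hausdorff distance from $A_{t+1}$ to $C$ is at most the mean of those from $A_t$ and $C_{t+1}$, so it tends to zero. Thus $(A_t)$ also names $C$, and $w(A_{t+1})\ge w(A_t)/2>0$.

Set

$$\mu_0=\tfrac12,\qquad \mu_m=\frac{2^{-m}\mu_{m-1}}{75d}\quad(m\ge1).$$

Then $\sum_{j\ge m}\mu_j\le2\mu_m$. The *stage* $m(t)$ is the least $m\ge0$ with $w(A_t)\ge\mu_{m+1}$. We have $m(0)=0$ and $m(t+1)-m(t)\in\{0,1\}$. If stage $m$ is reached, let $t_m$ be its first time.

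*Step 2: grids.* Let $\delta_m=\mu_m\mu_{m+1}/d^2$ and $\Gamma_m=\delta_m\mathbb Z^d\cap[0,1]^d$. We claim that, for $m=m(t)$,

$$\text{every }x\in A_t\text{ is within distance }\mu_m\text{ of }\Gamma_m\cap A_t.\tag{5}$$

By John's theorem [7], $A_t$ contains an ellipsoid whose $d$-fold concentric enlargement contains $A_t$. Its shortest semiaxis is therefore at least $w(A_t)/(2d)$. So $A_t$ contains an axis-parallel cube of side $\mu_{m+1}/d^2$. Contract this cube towards $x$ with ratio $\mu_m$. The resulting cube lies in $A_t$, is within distance $\mu_m$ of $x$, and contains a grid point. This proves (5).

*Step 3: projections.* For $c\in\mathbb R^{d-1}$ put $\pi_c(x)=(x_1,\dots,x_{d-1})-x_dc$. Define finite sets

$$V_0=\{0\},\qquad V_m=V_{m-1}+\mu_{m-1}\{0,e_1,\dots,e_{d-1}\}.$$

All their elements have norm at most $1$. We choose $c_m\in V_m$ for every stage that is reached, starting with $c_0=0$.

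For $m\ge1$ we have $w(A_{t_m})<\mu_m$. Let $\nu$ attain this width. Among the points of $c_{m-1}+\mu_{m-1}\{0,e_1,\dots,e_{d-1}\}$ choose $c_m$ with

$$|\nu^T(c_m,1)|\ge\gamma:=\frac{\mu_{m-1}}{4d}.$$

Such a point exists. Otherwise, taking differences gives $|\nu_j|<1/(2d)$ for $j<d$, and then $|\nu_d|<\gamma+(d-1)/(2d)$. This contradicts $\|\nu\|_1=1$.

Let $u=x-x'$ with $x,x'\in A_{t_m}$. From $u=(\pi_{c_m}u,0)+u_d(c_m,1)$ and $|\nu^Tu|\le\mu_m$ we get $|u_d|\le(\mu_m+\|\pi_{c_m}u\|)/\gamma$. Therefore

$$\|x-x'\|\le\frac{5d}{\mu_{m-1}}\big(\mu_m+\|\pi_{c_m}(x-x')\|\big)\qquad\forall x,x'\in A_{t_m}.\tag{6}$$

Moreover,

$$\|c_{m'}-c_m\|\le2\mu_m\qquad(m'\ge m).\tag{7}$$

*Step 4: the problem of dimension $d-1$.* Put

$$Z=\bigcap_t\Big(\pi_{c_{m(t)}}(A_t)+[-2\mu_{m(t)},2\mu_{m(t)}]^{d-1}\Big).$$

Let $c_\infty$ be the last of the $c_m$, or their limit. By (7), $Z$ contains $\pi_{c_\infty}(C)$. Hence the finite intersections name an instance of $\mathsf C_{d-1}$ in the box $[-1,2]^{d-1}$.

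*Step 5: the planar problem.* A *letter of stage $m$* is a triple $(m,c,Q)$ with $c\in V_m$ and $\emptyset\ne Q\subseteq\Gamma_m$. Let $\mathcal T$ consist of the words with pairwise distinct letters whose stages start at $0$ and increase by $0$ or $1$ at each step. Each stage has finitely many letters. So $\mathcal T$ is a tree of the required kind, and the stages tend to infinity along every infinite path.

Let $\rho$ list the distinct letters among

$$\big(m(t),\ c_{m(t)},\ \Gamma_{m(t)}\cap A_t\big),\qquad t=0,1,\dots,$$

in order of appearance. Equal letters occur consecutively, so $\rho$ is a path.

At time $t$, forbid each nonempty word of length at most $t$ that is not a prefix of the part of $\rho$ built so far and whose last letter has $Q\not\subseteq A_t$. A prefix of $\rho$ created at a later time $t'$ ends with $Q\subseteq A_{t'}\subseteq A_t$. Thus no prefix of $\rho$ is forbidden, and Proposition 2 gives an instance $B$ of $\mathsf C_2$. Both $B$ and $Z$ have been computed from $(C_t)$ alone.

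*Step 6: recovering a point.* Let arbitrary $b\in B$ and $z\in Z$ be given, and let $\omega$ be the path obtained from $b$. For its $j$-th letter $(m_j,c,Q)$, compute a rational $\tilde z$ with $\|\tilde z-z\|\le\mu_{m_j}$, and choose $y_j\in Q$ minimizing $\|\pi_cy_j-\tilde z\|$. *Accept* $y_j$ if

$$\|y_j-y_l\|\le2^{-m_l}\qquad\text{for all }l<j.\tag{8}$$

This is a test on rational numbers. At the first rejection, or at the announced end of $\omega$, let $y$ be the last accepted point. If neither occurs, let $y=\lim y_j$. In every case $\|y-y_l\|\le2^{-m_l}$ for accepted $y_l$. Since the stages tend to infinity on infinite paths, we can compute a name of $y$.

*Step 7: all letters of $\rho$ lead to accepted points.* Suppose the $l$-th letter of $\rho$ appears at time $t$ and has stage $m$. Since $z\in Z$, some $x\in A_t$ satisfies $\|\pi_{c_m}x-z\|\le2\mu_m$. The map $\pi_{c_m}$ has norm at most $2$. By (5), some $x^0\in\Gamma_m\cap A_t$ therefore satisfies $\|\pi_{c_m}x^0-z\|\le4\mu_m$. It follows that

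$$\|\pi_{c_m}y_l-z\|\le6\mu_m.$$

Apply the same estimate to a later letter of $\rho$, with index $j$, and use (7). This gives $\|\pi_{c_m}(y_j-y_l)\|\le14\mu_m$. Both points lie in $A_{t_m}$, so for $m\ge1$ inequality (6) yields

$$\|y_j-y_l\|\le\frac{75d\,\mu_m}{\mu_{m-1}}=2^{-m}.$$

For $m=0$ this bound holds throughout the cube. Hence (8) is satisfied.

*Step 8: $y\in C$.* If $\rho$ is infinite, then $\omega=\rho$. For each $t$, all but finitely many $y_j$ lie in $A_t$, so $y\in C$.

Suppose $\rho$ has finite length $r$. Its last letter occurs at all large times and hence has $Q\subseteq C$. Every subsequent letter of $\omega$ also has $Q\subseteq C$, since otherwise the prefix ending there would eventually be forbidden. By Step 7, $y$ is one of the points $y_j$ with $j\ge r$, or a limit of them. Again $y\in C$.

This proves the first assertion. The second follows by induction on $d$. ■

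## 3 The number of independent problems that is needed

**Theorem 3** (a) *If $\mathsf C_d\le_c\mathsf C_{d_1}\times\dots\times\mathsf C_{d_m}$, then $\sum_j(d_j-1)\ge d-1$.*

(b) *Let $k<n$ and let $\Theta_1,\Theta_2$ be the maps (2). If $\mathsf E(\Theta_1,\Theta_2)\le_c\mathsf C_{d_1}\times\dots\times\mathsf C_{d_m}$, then $\sum_j(d_j-1)\ge n+k-1$.*

When $\Theta_1$ and $\Theta_2$ are the identity, $\mathsf E(\Theta_1,\Theta_2)$ is equivalent to $\mathsf C_d$. We may therefore treat both parts together. Fix continuous maps $\Theta_1,\Theta_2$ on a cube $W$, and a continuous reduction $(\Phi,\Psi)$ of $\mathsf E(\Theta_1,\Theta_2)$ to the product.

In this section all sets $A,B,C,F$ are nonempty, compact and convex, and convergence refers to the Hausdorff metric. A *product set* is a set $B=B^1\times\dots\times B^m$ with $B^i\subseteq[0,1]^{d_i}$. Put

$$\kappa(B)=\sum_{i=1}^m\max\{\dim B^i-1,\,0\}.$$

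We call $C,C'\subseteq W$ *apart* if $\Theta_1(C)\cap\Theta_1(C')=\emptyset$ or $\Theta_2(C)\cap\Theta_2(C')=\emptyset$.

**Proposition 3** *There is a closed family $\mathcal R$ of pairs $(C,B)$, with $C\subseteq W$ and $B$ a product set, such that:*

(i) *$(W,B)\in\mathcal R$ for some $B$;*

(ii) *if $(C,B)\in\mathcal R$ and $C'\subseteq C$, then $(C',B')\in\mathcal R$ for some $B'\subseteq B$;*

(iii) *if $(C,B),(C',B')\in\mathcal R$ and $C,C'$ are apart, then $B\cap B'=\emptyset$.*

**Proof:** For a name $a$, let $C(a)$ be the set it names and $B(a)$ the product set named by $\Phi(a)$. By continuity of $\Phi$, for each $\varepsilon>0$ the set $B(a')$ lies in the $\varepsilon$-neighbourhood of $B(a)$ whenever $a'$ shares a sufficiently long prefix with $a$.

Let $a^0=(W,W,\dots)$. Define $\mathcal R$ as the family of all limits of sequences $(C(a_j),B(a_j))$ with $a_j\to a^0$. Here convergence of names means agreement on longer and longer prefixes. A diagonal argument shows that $\mathcal R$ is closed. It contains $(W,B(a^0))$, and every product set occurring in it lies in $B(a^0)$.

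(ii) Let $(a_j)$ define $(C,B)$, and let $\varepsilon_j$ be the Hausdorff distance between $C(a_j)$ and $C$. The sets

$$C_j'=\{x\in C(a_j):\operatorname{dist}(x,C')\le\varepsilon_j\}$$

converge to $C'$. Since $C_j'\subseteq C(a_j)$, every prefix of $a_j$ extends to a name $a_j'$ of $C_j'$. Choose a prefix of length at least $j$, and so long that $B(a_j')$ lies in the $1/j$-neighbourhood of $B(a_j)$. By Blaschke's selection theorem, a subsequence of $B(a_j')$ converges to a product set $B'\subseteq B$. Then $(C',B')\in\mathcal R$.

(iii) Suppose $b\in B\cap B'$, and fix a name $\beta$ of $b$. As $b\in B(a^0)$, the output $\Psi(a^0,\beta)$ names a pair $(\theta_1,\theta_2)$. Let $(a_j)$ define $(C,B)$ and choose $b_j\in B(a_j)$ with $b_j\to b$.

The inequalities defining a name are strict, so the $b_j$ have names $\beta_j\to\beta$. By continuity of $\Psi$, the pairs named by $\Psi(a_j,\beta_j)$ converge to $(\theta_1,\theta_2)$. Hence $\theta_i\in\Theta_i(C)$ for $i=1,2$. The same argument applies to $C'$, so $C$ and $C'$ are not apart. ■

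The next proposition uses the fact that an interval has only two ends.

**Proposition 4** *Let $(C,B)\in\mathcal R$. Let $F_u$ and $C_{u,j}$, $u,j\in\mathbb N$, be subsets of $C$ such that, for every $u$:*

- *$C_{u,j}\to C$ as $j\to\infty$;*
- *$F_u$ and $C_{u,j}$ are apart for all $j$;*
- *for each $u'\ne u$ we have $F_{u'}\subseteq C_{u,j}$ for all large $j$.*

*Then $(F_u,B')\in\mathcal R$ for some $u$ and some $B'$ with $\kappa(B')\le\kappa(B)-1$.*

**Proof:** The product sets contained in $B$ and paired with $C$ form a compact family. Replace $B$ by one that minimizes the sum of the mean widths of its factors. This does not increase $\kappa$, and makes $B$ minimal under inclusion in that family.

By Proposition 3 (ii), choose $B_{u,j}\subseteq B$ with $(C_{u,j},B_{u,j})\in\mathcal R$. Every limit of a subsequence in $j$ is paired with $C$, because $\mathcal R$ is closed. Minimality therefore gives $B_{u,j}\to B$.

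Consider the finitely many pairs $(i,e)$ such that $\dim B^i=1$ and $e$ is an endpoint of $B^i$. For each $u$, pass to a subsequence in $j$ on which

$$M_u=\{(i,e):e\notin B^i_{u,j}\}$$

is constant. There are $u\ne u'$ with $M_u=M_{u'}$. Choose $j_0$ with $F_u\subseteq C_{u',j_0}$, and then $B'\subseteq B_{u',j_0}$ with $(F_u,B')\in\mathcal R$.

By Proposition 3 (iii), $B'$ is disjoint from every $B_{u,j}$. Thus there is an index $i$ with $(B')^i\cap B^i_{u,j}=\emptyset$ for infinitely many $j$. The convex subsets $B^i_{u,j}$ of $B^i$ converge to $B^i$, so each relative interior point of $B^i$ eventually belongs to them. Consequently $(B')^i$ lies in the relative boundary of $B^i$, and $\dim(B')^i<\dim B^i$.

If $\dim B^i=1$, then $(B')^i=\{e\}$ with $(i,e)\in M_u=M_{u'}$. This contradicts $B'\subseteq B_{u',j_0}$. Hence $\dim B^i\ge2$, and $\kappa$ drops by at least one. ■

**Proof of Theorem 3:** We use one construction repeatedly. Let $A$ have dimension $r\ge2$. Take an $r$-dimensional Euclidean ball $U\subseteq A$ and infinitely many pairwise disjoint $r$-dimensional caps $\{x\in U:h_u(x)\ge0\}$, with $h_u$ affine and negative at the centre. Put

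$$\hat A=\{x\in U:h_u(x)\le0\ \ \forall u\},\qquad F_u=\{x\in U:h_u(x)=0\},$$

$$\hat A_{u,j}=\{x\in\hat A:h_u(x)\le-\varepsilon_{u,j}\},$$

where the $\varepsilon_{u,j}>0$ are small and decrease to $0$ in $j$. The $F_u$ are pairwise disjoint faces of $\hat A$ of dimension $r-1$. The sets $\hat A_{u,j}$ converge to $\hat A$, miss $F_u$, and eventually contain any other given $F_{u'}$.

Suppose that $(C,B)\in\mathcal R$, that $\dim C\ge2$, and that $\Theta_2$ is injective on $C$. Disjoint subsets of $C$ are then apart. We pass to $\hat C$ by Proposition 3 (ii) and apply Proposition 4. This lowers the dimension of the first set by one and $\kappa$ by at least one. Induction gives

$$\kappa(B)\ge\dim C-1\quad\text{if }(C,B)\in\mathcal R\text{ and }\Theta_2\text{ is injective on }C.\tag{9}$$

Since always $\kappa(B)\le\sum_j(d_j-1)$, part (a) follows with $C=W$.

For part (b), define on $[1,2]^n$ the function

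$$\ell(p)=\frac{p_n}{p_1+\dots+p_k}.$$

Suppose $(A\times[1,2]^k,B)\in\mathcal R$, where $\dim A\ge2$ and $\ell$ is not constant on $A$. Apply the construction to $A$. If $\ell$ is constant on $F_u$, then its level hyperplane meets the affine hull of $A$ exactly in the affine hull of $F_u$. In that case $F_u$ is the set of maximizers or of minimizers of $\ell$ on $\hat A$. This happens for at most two indices, which we discard.

Multiply $\hat A$, $F_u$ and $\hat A_{u,j}$ by $[1,2]^k$. Proposition 3 (ii) and Proposition 4 apply, the required sets being apart through $\Theta_1$. We obtain a pair of the same form, with $\dim A$ lowered by one and $\kappa$ lowered by at least one.

Start from $A=[1,2]^n$ and repeat this $n-1$ times. We arrive at $(A\times[1,2]^k,B')\in\mathcal R$, where $A$ is a segment on which $\ell$ is not constant, and

$$\kappa(B')\le\sum_j(d_j-1)-(n-1).$$

Being linear-fractional, $\ell$ is injective on this segment. If $\theta=\Theta_2(p,q)$ and $\tau=q_1+\dots+q_k$, then

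$$\ell(p)=\frac{\theta_n}{1+\theta_1+\dots+\theta_k},\qquad \tau=\frac{p_n}{\theta_n},\qquad q_i=p_i-\tau\theta_i.$$

So $\Theta_2$ is injective on $A\times[1,2]^k$. Now (9) gives $\kappa(B')\ge k$, which proves (b). ■

**Proof of Theorem 1:** Part (a) follows from Proposition 1 (i) and Theorem 2. Part (b) follows from Proposition 1 (ii), (iii) and Theorem 3. ■

## 4 The relations between the duals and the optimality conditions

**Theorem 4** *Let $1\le k<n$ and $\mathsf D_i=\mathsf D_i(n,k)$.*

(a) *We have $\mathsf D_1\le\mathsf D_2\le\mathsf D_3$. Neither reduction can be reversed, even continuously.*

(b) *For every $s\ge0$ we have $\mathsf D_3\not\le_c\mathsf D_1\times\mathsf D_2\times\mathsf C_1^{\,s}$.*

(c) *We have $\mathsf D_3\le\mathsf D_2\times\mathsf D_1(2,2)^r$ if and only if $r\ge k$.*

**Proof:** By Proposition 1, the tasks $\mathsf D_1$, $\mathsf D_2$ and $\mathsf D_1(2,2)$ are equivalent to $\mathsf C_k$, $\mathsf C_n$ and $\mathsf C_2$. The reductions in (a) follow from $k<n$ and $S_3\subseteq S_2\times S_1$. The reduction in (c) follows from $\mathsf D_3\le\mathsf C_{n+k}$ by applying Theorem 2 $k$ times. All negative assertions follow from Theorem 1 (b). For instance, the sum in (b) is $(k-1)+(n-1)=n+k-2$. ■

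The optimality conditions in [14, Theorem 4] involve a primal solution together with a solution of $(P_3^*)$. On a cube, the $n$ primal coordinates need no further planar problem.

**Theorem 5** *Let $X=[-1,1]^n$. A solution of $(P)$ together with a solution of $(P_3^*)$ can be obtained from $n+k-1$ independent instances of $\mathsf C_2$. For $k<n$ this number is the least possible.*

**Proof:** The set $S_0=\{x\in X:g(x)\le0,\ f(x)\le v\}$ of primal solutions is nonempty, compact and convex. It can be named by discarding dyadic cubes, as in Section 1. By Proposition 1 (i) we can therefore name $(S_0\times\{0\})+S_3\subseteq\mathbb R^{n+k}$. Theorem 2 supplies a point $(z,q)$ of this set.

Write $z=x_0+p$ with $x_0\in S_0$ and $(p,q)\in S_3$. Putting $y=x_0$ in (1) gives $f(x)\ge f(x_0)+p^T(x-x_0)$ on $X$. As in Moreau's proximal decomposition (cf. [13, Theorem 31.5]), $x_0$ is the unique minimizer of $f(x)+\frac12\|x-z\|_2^2$ on $X$. Strong convexity allows us to compute it by grid search, and then $p=z-x_0$.

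The lower bound follows from Proposition 1 (iii) and Theorem 3 (b). ■

Finally, each planar problem can be solved by choosing an abscissa in the projection of its set and then an ordinate in the fibre. Hence, for every $d\ge2$, two rounds of $d-1$ independent one-variable problems solve $\mathsf C_d$. By Theorem 3, no single round of finitely many such problems does.

All these counts concern exact solutions, and the lower bounds for the duals allow nonsmooth data. We have not determined the least number of planar problems for $\mathsf D_1$ when $k>n$, or for $\mathsf D_3$ when $k\ge n$.
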